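# The Price of Toeplitz Noise under Learning Rate Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well Toeplitz noise correlation can serve differentially private training under a learning rate schedule. Kalinin and Andersson proposed a learning-rate-aware Toeplitz factorization, proved it optimal in MaxSE for exponential decay, and left a gap between their multi-epoch bounds. We determine the limits of this approach, starting from an exact convex formula for the best single-epoch Toeplitz error of any workload. For every non-increasing schedule of length $n$, their factorization is within $O(\log\log n)$ of the unrestricted optimum in MaxSE and within $O(\log n)$ in MeanSE. No Toeplitz factorization improves either worst-case factor. For $k$ epochs of exponential decay to $\beta$, we show that the price of Toeplitz noise is $\Theta(\sqrt{\min\{k,\log(1/\beta)\}})$, which accounts for their gap. We also extend their factorization to warm-up, and show that warm restarts can force Toeplitz error $\Theta(\log^2 n)$ where the optimum is $\Theta(\log n)$.

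## 1 Introduction

Models trained on personal data can leak that data, and differential privacy limits the leakage by perturbing the gradients. Matrix factorization mechanisms correlate the perturbations so that much of the noise cancels over time [2, 3]. Scalable versions usually take the correlation matrix to be Toeplitz, so that one filter generates the noise at every step [4, 5, 6].

With a constant learning rate this restriction costs little. The square-root factorization has the optimal leading constant in one epoch [7, 8], and its banded inverse variant has the optimal order over many epochs [6].

A learning rate schedule makes the workload non-Toeplitz. Kalinin and Andersson [1] analyzed this workload and proposed a Toeplitz correlation matrix built from the schedule, with guarantees for exponential decay. For $k$ epochs of decay from $1$ to $\beta=e^{-L}$, they obtained a Toeplitz upper bound and an unrestricted lower bound of orders

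$$\frac{k+\sqrt k\log n}{\sqrt L}\qquad\text{and}\qquad\frac{k+\sqrt k\log (n/L)}{L}.\tag{1}$$

They also raised the question of adapting their factorization to warm-up. We ask how far such results can be improved by any choice of Toeplitz matrix.

Lower bounds for Toeplitz noise are known in other settings. The square root is the best Toeplitz factorization of prefix sums in MaxSE [4]. For stationary workloads at infinite horizon, the best filter comes from spectral factorization [9, 10, 11]. For running means, [12] proves multi-participation bounds for positive or banded Toeplitz matrices. The closest separation is due to Andersson, Arkhipov, Jacobsen, Kalinin and Wurzinger [13], who also report independent work of Park: on unbounded streams, no Toeplitz factorization of prefix sums has logarithmic error. Our horizon is finite and known, and the loss is caused by the schedule.

**Contributions:**

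- We express the optimal single-epoch Toeplitz error of any workload as an $L^1$ extremal problem with a semidefinite dual.
- We analyze the factorization of [1] for every decay and prove that its worst-case guarantees are best possible among Toeplitz factorizations. We extend it to warm-up and determine how much rescaling the columns can help in MaxSE.
- We give tight bounds on the price of Toeplitz noise for warm restarts and for arbitrary schedules.
- We show that both bounds in (1) are tight for $1\le L\le k$: the first among Toeplitz factorizations, the second among all factorizations.

## 2 Background

A *schedule* is a vector $\chi\in[\beta,1]^n$ with $\beta>0$ and $\max_t\chi_t=1$. It is a *decay* if it is non-increasing. It is *unimodal* if it is non-decreasing up to some step and non-increasing afterwards.

The workload is $A_\chi=A_1D$, where $A_1$ is the lower triangular all-ones matrix and $D=\mathrm{diag}(\chi)$. Given $A_\chi=BC$ and clipped gradients $G$, the mechanism releases $B(CG+Z)$, with Gaussian $Z$ calibrated to the sensitivity of $C$ [2]. The single-participation errors are

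$$\mathrm{MaxSE}(B,C)=\|B\|_{2\to\infty}\|C\|_{1\to2},\qquad \mathrm{MeanSE}(B,C)=\tfrac1{\sqrt n}\|B\|_F\|C\|_{1\to2},$$

where $\|B\|_{2\to\infty}$ is the largest row norm and $\|C\|_{1\to2}$ is the largest column norm.

Under $b$-min-separation, $1\le b\le n$, a user participates up to $k=\lceil n/b\rceil$ times. The error is

$$\mathcal E(B,C)=\tfrac1{\sqrt n}\|B\|_F\,\mathrm{sens}_{k,b}(C),\qquad \mathrm{sens}_{k,b}(C)=\sup_\Delta\|C\Delta\|_F .$$

Here the rows of $\Delta$ have norm at most $1$, and its nonzero rows are at least $b$ apart.

We write $\gamma_2,\gamma_F,\gamma_{\mathcal E}$ for the infima of these three errors over all factorizations. We write $\tau_2,\tau_F,\tau_{\mathcal E}$ for the infima over *Toeplitz factorizations*, in which $C$ is any invertible lower triangular Toeplitz matrix. There is no condition on signs, monotonicity or bandwidth. The ratio $\tau/\gamma$ is the *price* of Toeplitz noise.

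All implied constants are absolute. Throughout,

$$\ell(x)=1+\ln x,\qquad R=\min\{1/\beta,\ \ell(n)\}.$$

## 3 Method

For a power series $c(z)=\sum_s c_sz^s$, or a vector of coefficients, let $T(c)$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(c_0,\dots,c_{n-1})$. Then $T(c)T(d)=T(cd)$. Put

$$f_t(z)=\sum_{j\le t}\chi_jz^{j-1}.$$

The learning-rate-aware matrix of [1] is $C_\chi=T(\sqrt{f_n})$.

We work on the circle $z=e^{i\theta}$, $|\theta|\le\pi$, and an integral without limits denotes the mean over the circle. Two objects drive the analysis.

- An *extension* of a row $a\in\mathbb R^n$ is a continuous function $g$ with real Fourier coefficients such that $\hat g(j-1)=a_j$ for $1\le j\le n$ and $\hat g(s)=0$ for $s\ge n$. Its negative coefficients are free.
- A *test family* consists of bounded analytic functions $\phi_1,\dots,\phi_n$ on the unit disc, with real coefficients and $\sum_t|\phi_t|^2\le1$. We write $\langle a,\phi\rangle=\sum_{j=1}^n a_j\hat\phi(j-1)$.

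Extensions give upper bounds and test families give lower bounds.

Finally, let $N(\lambda)=\#\{t:\chi_t>\lambda\}$, and let $\chi_1^*\ge\dots\ge\chi_n^*$ be the sorted schedule, with $\chi^*_{n+1}=0$. Define

$$H(\chi)=\int_0^1\ell(N(\lambda))\,d\lambda=\sum_{j=1}^n(\chi_j^*-\chi_{j+1}^*)\,\ell(j).$$

## 4 Results

We first show that the two kinds of bounds always meet. All proofs are in the appendix.

**Theorem 1.** *For every $A\in\mathbb R^{n\times n}$ with rows $a_1,\dots,a_n$,*

$$\sqrt n\,\tau_F(A)=\inf_g\int\Big(\sum_t|g_t|^2\Big)^{1/2}=\max_\phi\sum_t\langle a_t,\phi_t\rangle=\max\Big\{\sum_ta_ty_t:\ \sum_tT(y_t)^\top T(y_t)\preceq I\Big\},$$

*where $g_t$ extends $a_t$, $\phi$ is a test family, and $y_t\in\mathbb R^n$. Moreover,*

$$\tau_2(A)=\max_q\sqrt n\,\tau_F\big(\mathrm{diag}(q)^{1/2}A\big),$$

*where $q$ ranges over probability vectors.*

Thus the optimal Toeplitz MeanSE is the value of a semidefinite program. Theorem 1 is a finite-horizon counterpart of the stationary formulas in [9, 10]. The finite horizon introduces the free negative coefficients, which we handle by the classical duality of Hardy spaces [14, Chapter 8].

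Next we bound the error of the learning-rate-aware factorization, with no smoothness assumption.

**Theorem 2.** *For every decay in $[\beta,1]$, the factorization $B=A_\chi C_\chi^{-1}$, $C=C_\chi$ satisfies*

$$\mathrm{MaxSE}(B,C)\le H(\chi)\le\pi\,\ell(R)\,\gamma_2,\qquad \mathrm{MeanSE}(B,C)\le\pi R\,\gamma_F .$$

Jensen's inequality gives $H(\chi)\le\ell(\sum_t\chi_t)$, which recovers the MaxSE bound of [1] for exponential decay. Our main single-epoch lower bound shows that no Toeplitz matrix improves either factor.

**Theorem 3.** *For all $n$ and $\beta$, some decay in $[\beta,1]$ has $\tau_2=\Omega(\ell(R))\,\gamma_2$, and some decay in $[\beta,1]$ has $\tau_F=\Omega(R)\,\gamma_F$.*

The first example halves the learning rate each time the step count is squared. Each drop loads its own band of frequencies, and a single filter must pay for all of these bands.

Under warm-up, $C_\chi$ can fail badly. For $\chi=(\frac13,1,1,\dots)$, its coefficients are those of $\sqrt{(1+2z)/(3-3z)}$, which has radius of convergence $\frac12$. Its MaxSE is therefore $2^{n-o(n)}$ along a subsequence. Sorting and smoothing the schedule repairs this.

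**Theorem 4.** *Let $\chi$ be unimodal in $[\beta,1]$, and put $\tilde\chi_t=\sum_j(\chi_j^*-\chi_{j+1}^*)(1-1/j)^{t-1}$, with $0^0=1$. Then*

$$\mathrm{MaxSE}(A_\chi C_{\tilde\chi}^{-1},C_{\tilde\chi})\le3H(\chi)\le3\pi\,\ell(R)\,\gamma_2 .$$

*Also $\tau_F\le\pi R\,\gamma_F$.*

All six factorizations compared for exponential decay in [1, Table 2] have the more general form $C=T(c)W$, with $W$ positive diagonal. Let $\tau_2^{\rm sc}$ be the optimal MaxSE in this class. Rescaling reduces the price but does not remove it.

**Theorem 5.** *The supremum of $\tau_2^{\rm sc}/\gamma_2$ over decays in $[\beta,1]$ is $\Theta(\sqrt{\ell(R)})$.*

Beyond unimodal schedules, the price is unbounded even for $\beta=\frac12$. This already happens for cosine annealing with warm restarts [15].

**Theorem 6.**

*(a) Let $n=mp$, $p\ge2$ and $\beta\le\frac12$. Let $\chi$ consist of $m$ copies of the cycle*

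$$\omega_j=\beta+\tfrac{1-\beta}2\Big(1+\cos\tfrac{(j-1)\pi}{p-1}\Big),\qquad 1\le j\le p.$$

*Then $\tau_2,\tau_F=\Theta(\ell(m)\ell(p))$, whereas $\gamma_2,\gamma_F=\Theta(\ell(n))$.*

*(b) Over all schedules, the worst-case price is $\Theta(\sqrt n/\ell(n))$ in both metrics. This order is attained with values in $\{\frac12,1\}$.*

**Table 1.** Worst-case price of Toeplitz noise in one epoch (Theorems 2–4 and 6).

| Schedules | MaxSE | MeanSE |
|---|---|---|
| Decays or unimodal, in $[\beta,1]$ | $\Theta(\ell(R))$ | $\Theta(R)$ |
| Decays or unimodal, any $\beta$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| $m$ cosine cycles of length $p$ | $\Theta(\ell(\min\{m,p\}))$ | $\Theta(\ell(\min\{m,p\}))$ |
| All schedules | $\Theta(\sqrt n/\log n)$ | $\Theta(\sqrt n/\log n)$ |

### 4.1 Multi-participation

Let $\rho=(\frac1n\sum_t\chi_t^2)^{1/2}$.

**Theorem 7.** *For every decay,*

$$\tau_{\mathcal E}=\Omega\Big(\sqrt k+\rho\,\big(k+\sqrt k\,\ell(n)\big)\Big).$$

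*If the decay is convex or $\rho\ge\frac14$, a $b$-banded Toeplitz matrix attains this order.*

This determines the Toeplitz optimum, uniformly in $\beta$, for all four decays of [1]. The exponential, polynomial and linear decays are convex, and the cosine decay has $\rho\ge\frac14$. For exponential decay we also find the unrestricted optimum.

**Theorem 8.** *Let $n\ge2$, $1\le L\le n$ and $\chi_t=e^{-L(t-1)/(n-1)}$. Put $Q=1+(\sqrt k+\ell(n))/\sqrt L$. Then*

$$\tau_{\mathcal E}=\Theta\big(\sqrt k\,Q\big),\qquad\gamma_{\mathcal E}=\Theta\big(\sqrt{1+k/L}\;Q\big).$$

*The price is therefore $\Theta(\sqrt{\min\{k,L\}})$. The unrestricted order is attained by $C=T(c)D^{1/2}$ with $T(c)$ $b$-banded.*

For $L\le k$, these are the two expressions in (1). The gap in [1] therefore cannot be closed with Toeplitz matrices, and rescaling the columns closes it. For $k=1$, both optima are $\Theta(1+\ell(n)/\sqrt L)$, which settles the single-epoch MeanSE as well. For comparison, with a constant learning rate and full batches, diagonal rescaling gains about 6% over independent noise [16].

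**Theorem 9.** *The supremum of $\tau_{\mathcal E}/\gamma_{\mathcal E}$ over all decays is $\Theta(\sqrt k\,\ell(b))$.*

## 5 Conclusion and Future Directions

For decays in one epoch, the learning-rate-aware factorization has the best worst-case guarantees available to Toeplitz noise, up to constants. With restarts, or with strong decay over many epochs, optimal error requires noise that changes over time.

Our results concern factorization error without amplification by subsampling. We have not optimized the constants or measured model accuracy. It remains open to find an exact analogue of Theorem 1 for multi-participation, and to determine the price when both the rows and the columns of $T(c)$ may be rescaled.

## A Preliminaries

**Kernels.** Let $u_j(\theta)=\min\{j,\pi/|\theta|\}$, extended periodically. Then $\int u_j=\ell(j)$ and $\int u_j^2\le2j$.

A sum of at most $j$ consecutive powers of $z$ has modulus at most $u_j$. By integrating over level sets, any nonnegative unimodal sequence $(x_s)$ on at most $j$ consecutive indices satisfies

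$$\Big|\sum_sx_sz^s\Big|\le u_j\max_sx_s.\tag{2}$$

The Fejér kernel is

$$K_j=\frac1j\Big|\sum_{s=0}^{j-1}z^s\Big|^2=\sum_{|s|<j}\Big(1-\frac{|s|}j\Big)z^s .$$

It satisfies $\int K_j=1$ and $0\le K_j\le u_j^2/j\le u_j$. For $|\theta|\le\pi/j$ we have $K_j\ge4j/\pi^2$.

A *weight* is a strictly positive cosine polynomial. By the Fejér–Riesz theorem, every weight equals $|c|^2$ for a real polynomial $c$ of the same degree with no zeros in the closed disc.

**Unrestricted upper bounds.** The optima $\gamma_2,\gamma_F,\gamma_{\mathcal E}$ are homogeneous and subadditive, as one sees by balancing factorizations and concatenating them. For a block diagonal matrix, $\gamma_2$ is the maximum over the blocks. The coefficients $r_s$ of $(1-z)^{-1/2}$ satisfy $r_s^2\le1/(s+1)$. Hence the factorization $A_1^{1/2}\cdot A_1^{1/2}D$ gives $\gamma_F\le\gamma_2\le\ell(n)$ for every schedule.

**Unrestricted lower bounds.** Write $B_t$ for row $t$ of $B$. For any factorization $A_\chi=BC$, Cauchy–Schwarz gives

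$$\|B_t\|\,\|C\|_{1\to2}\ge\max_{j\le t}\chi_j.\tag{3}$$

The next lemma is the nuclear norm argument of [8, 1], applied to an arbitrary set of steps.

**Lemma 10.** *If $A_\chi=BC$ and $\chi\ge\lambda$ on a set $J$ of size $j$, then*

$$\|B_{J,:}\|_F\|C_{:,J}\|_F\ge\lambda j\,\ell(j)/\pi .$$

*Consequently $\pi\gamma_2\ge\lambda\ell(j)$ and $\pi\gamma_F\ge\lambda\sqrt{j/n}\,\ell(j)$. Moreover, for $1\le h\le n$,*

$$\pi^2n\gamma_F^2\ge\ell(h)^2\sum_{t\ge h}(\chi_t^*)^2.\tag{4}$$

*Proof.* The product $B_{J,:}C_{:,J}$ is the $j\times j$ prefix-sum matrix times a diagonal matrix with entries at least $\lambda$. The singular values of the prefix-sum matrix are

$$\Big(2\sin\frac{(2i-1)\pi}{4j+2}\Big)^{-1}\ge\frac{2j}{(2i-1)\pi},\qquad 1\le i\le j.$$

They sum to at least $j\ell(j)/\pi$. The nuclear norm of a product is at most the product of the Frobenius norms, which proves the first claim and its two consequences.

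For (4), group the steps by rank into $\lfloor n/h\rfloor$ sets of size $h$. The rows of the $i$-th set contribute at least $h(\chi^*_{ih})^2\ell(h)^2/\pi^2$ to $\|B\|_F^2\|C\|_{1\to2}^2$. Finally, $\sum_ih(\chi^*_{ih})^2\ge\sum_{t\ge h}(\chi_t^*)^2$. ∎

## B Single-participation: The optimal Toeplitz error

**Lemma 11.** *Let $c$ have real coefficients and be analytic and zero-free near the closed disc. If $g$ extends $a$, then*

$$\|aT(c)^{-1}\|^2\le\int\frac{|g|^2}{|c|^2},\qquad\|T(c)\|_{1\to2}^2\le\int|c|^2 .$$

*Proof.* Let $d=1/c$. Entry $j$ of $aT(d)$ is $\sum_{s=0}^{n-j}a_{j+s}d_s$. This is the Fourier coefficient of $g\bar d$ at $j-1$. Both claims now follow from Bessel's inequality. ∎

**Lemma 12.** *Let $A=BC$ be a Toeplitz factorization. If $\sum_tT(y_t)^\top T(y_t)\preceq I$, then*

$$\sum_ta_ty_t\le\Big(\sum_{t:\,y_t\ne0}\|B_t\|^2\Big)^{1/2}\|C\|_{1\to2}.$$

*The first $n$ coefficients of a test family satisfy this hypothesis. In particular, for every nonzero real polynomial $\phi$,*

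$$\|B_t\|\,\|C\|_{1\to2}\ge\langle a_t,\phi\rangle/\|\phi\|_\infty .$$

*Proof.* Lower triangular Toeplitz matrices commute, so

$$a_ty_t=B_tCT(y_t)e_1=B_tT(y_t)Ce_1 .$$

Apply Cauchy–Schwarz, together with $\sum_t\|T(y_t)Ce_1\|^2\le\|Ce_1\|^2$.

For a test family, identify $x\in\mathbb R^n$ with a polynomial of degree less than $n$. Then $\sum_t\|T(\phi_t)x\|^2\le\int\sum_t|\phi_t|^2|x|^2\le\|x\|^2$. ∎

**Proof of Theorem 1.** Denote the four expressions by $V_1,\dots,V_4$, in order, reading the maxima as suprema for now. Lemma 12 gives $V_3\le V_4\le V_1$.

*The bound $V_1\le V_2$.* Given extensions, the function $\|g\|=(\sum_t|g_t|^2)^{1/2}$ is continuous and even. Choose a weight $w=|c|^2$ with $\|g\|\le w\le\|g\|+\varepsilon$. By Lemma 11,

$$V_1^2\le\int\frac{\|g\|^2}w\cdot\int w\le\Big(\int\|g\|+\varepsilon\Big)^2.\tag{5}$$

*The bound $V_2\le V_3$.* Let $F(z)=A(1,z,\dots,z^{n-1})^\top$. Let $\delta$ be its distance in $L^1(\mathbb C^n)$ from the span of the functions $xz^{-s}$, with $x\in\mathbb C^n$ and $s\ge1$. By Hahn–Banach, some $\phi\in L^\infty(\mathbb C^n)$ of norm at most $1$ annihilates this span and satisfies $\int\sum_tF_t\bar\phi_t=\delta$. Its negative Fourier coefficients vanish, so it is bounded analytic.

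The map $h(z)\mapsto\frac12(h(z)+\overline{h(\bar z)})$ replaces Fourier coefficients by their real parts. It increases neither the $L^1$ norm nor the $L^\infty$ norm. Applied to near-minimizers, it gives $V_2\le\delta$. Applied to $\phi$, it gives a test family of value $\delta$. All four values therefore agree, and both maxima are attained.

*MaxSE.* A weighted mean is at most the maximum, which gives "$\ge$".

For the converse, let $\mathcal K$ consist of the vectors $x$ with $x_t\ge\int|g_t|^2/w$ for all $t$, for some extensions $g$ and some weight $w$ of mean $1$. This set is convex, because $|g|^2/w$ is jointly convex. By Lemma 11, it is disjoint from the open convex set $\{x:\max_tx_t<\tau_2^2\}$. Separation gives a probability vector $q$ with

$$\tau_2^2\le\int\frac{\sum_tq_t|g_t|^2}w\cdot\int w$$

for all extensions and all weights. Choose $w$ as in (5) and minimize over $g$. By the first part, the result is $n\,\tau_F(\mathrm{diag}(q)^{1/2}A)^2$, since zero rows are best extended by zero. ∎

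We will use the following consequence: if an integrable function $M$ dominates an extension of every row, then $\tau_2\le\int M$.

## C Single-participation: Learning-rate-aware square root

Let $\chi$ be unimodal. Each set $\{j\le t:\chi_j>\lambda\}$ is an interval of length at most $N(\lambda)$. Hence

$$|f_t|\le\int_0^1u_{N(\lambda)}\,d\lambda,\qquad\int|f_t|\le H(\chi).\tag{6}$$

Lemma 10 and (3) give $\lambda\ell(N(\lambda))\le\pi\gamma_2$ and $\ell(n)/R=\max\{\beta\ell(n),1\}\le\pi\gamma_2$. Therefore

$$H(\chi)\le\frac{\ell(n)}R+\int_{1/R}^1\frac{\pi\gamma_2}\lambda\,d\lambda\le\pi\ell(R)\gamma_2.\tag{7}$$

**Proof of Theorem 2.** To show $\mathrm{MaxSE}\le H(\chi)$, we may assume by continuity that $\chi$ is strictly decreasing. By the Eneström–Kakeya theorem, a polynomial with positive, strictly decreasing coefficients has no zeros in the closed disc. This applies to every $f_t$.

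Row $t$ of $B$ involves only the first $t$ coefficients of $1/\sqrt{f_n}$. These agree with those of $1/\sqrt{f_t}$, so $B_t=a_tT(\sqrt{f_t})^{-1}$. Lemma 11 with $g=f_t$, together with (6), gives

$$\|B_t\|^2\le\int|f_t|\le H(\chi),\qquad\|C_\chi\|^2_{1\to2}\le\int|f_n|\le H(\chi).$$

Combined with (7), this proves the MaxSE claim.

For a decay, (3) gives $\gamma_F\ge1$, and Lemma 10 gives $\pi\gamma_F\ge\beta\ell(n)$. Thus $\mathrm{MeanSE}\le H(\chi)\le\ell(n)\le\pi R\gamma_F$. ∎

**Proof of Theorem 4.** Put

$$E_j(z)=\frac1{1-(1-1/j)z},\qquad\tilde f=\int_0^1E_{N(\lambda)}\,d\lambda .$$

The function $\tilde f$ is analytic near the closed disc and has positive real part there. Also $C_{\tilde\chi}=T(\tilde f^{1/2})$. On the circle,

$$\max\Big\{\frac1j,\frac{|1-z|}2\Big\}\le\frac1{|E_j|}\le\frac1j+|1-z| .$$

The left inequality gives $|E_j|\le u_j$, so $\int|\tilde f|\le H(\chi)$. The right inequality shows that a sum of at most $j$ consecutive powers of $z$ has modulus at most $3|E_j|$.

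For fixed $z$, all the numbers $E_j(z)$ lie in one quadrant. Therefore

$$|f_t|\le3\int_0^1|E_{N(\lambda)}|\,d\lambda\le3\sqrt2\,|\tilde f| .$$

By Lemma 11 and (6), $\|B_t\|^2\le3\sqrt2\,H(\chi)$ and $\|C_{\tilde\chi}\|_{1\to2}^2\le H(\chi)$. The MaxSE claim follows from (7).

For MeanSE, let $\mu^2=\frac1n\sum_t\max_{j\le t}\chi_j^2$. Theorem 1 and (2) give $\tau_F\le\mu\ell(n)$. By (3), $\mu\le\min\{1,\gamma_F\}$. Since $\ell(n)\le\pi\gamma_F/\beta$, we obtain $\tau_F\le\pi R\gamma_F$. ∎

## D Single-participation: Lower bounds

Our test functions are blocks of Fejér's classical polynomials. For an interval $I$ of positive integers, let

$$\psi_I(z)=\sum_{s\in I}\frac{z^{-s}-z^s}s .$$

If $I\subseteq[1,t]$, then $z^t\psi_I$ is a polynomial. For a row $x$, padded with zeros,

$$\langle x,z^t\psi_I\rangle=\sum_{s\in I}\frac{x_{t+1-s}-x_{t+1+s}}s .\tag{8}$$

If $x$ is nonnegative and non-increasing, this is at least $(x_t-x_{t+1})\sum_{s\in I}1/s$.

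**Lemma 13.** *Let $0=t_0<t_1<\dots<t_m$ be integers with $t_{i+1}\ge2t_i$, and let $I_i=(t_{i-1},t_i]$. Then $\sum_i|\psi_{I_i}|\le21$ on the circle. In particular, $|\psi_{[1,j]}|\le21$ and $|\psi_{[2,j]}|\le21$.*

*Proof.* We may take $0<\theta\le\pi$. We have $|\psi_I|=2|\sum_{s\in I}\sin(s\theta)/s|$. The terms with $s\le1/\theta$ have total absolute value at most $1$.

After removing them, a block that starts at $s_0$ contributes at most $\pi/(s_0\theta)$, by (2). Let $I_i$ be the first block that remains nonempty. Then $t_i>1/\theta$, and the successive starting points exceed $1/\theta,t_i,t_{i+1},\dots$. These blocks contribute at most $\pi(1+1+\frac12+\frac14+\cdots)=3\pi$. Finally, $2(1+3\pi)<21$. ∎

**Proof of Theorem 3.** Since $\tau\ge\gamma$, we may assume $R\ge16$. Then $R\le\ell(n)\le\log_2n$.

*MaxSE.* Set

$$m=\lfloor\log_2R\rfloor,\qquad v=\lfloor2^{-m}\log_2n\rfloor\ge1,\qquad t_i=2^{v2^{i-1}}\quad(1\le i\le m).$$

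Note that $t_m\le\sqrt n$. Put $t_0=0$ and $t_{m+1}=n$. Let $\chi=2^{1-i}$ on $I_i=(t_{i-1},t_i]$ for $1\le i\le m+1$. The smallest value is $2^{-m}\ge1/R\ge\beta$.

As in the hybrid mechanism [17], split $A_\chi$ into its diagonal blocks and the constant rectangles below them. Block $i$ has $\gamma_2\le2^{1-i}\ell(t_i)\le v+1$, and rectangle $i$ has $\gamma_2\le2^{1-i}$. Hence

$$\gamma_2\le v+3\le4v.\tag{9}$$

Each interval $(s,2s]$ has harmonic sum at least $\frac12$, so

$$\sum_{s\in I_i}\frac1s\ge v2^{i-3}\qquad(1\le i\le m).\tag{10}$$

Test the last row against $\phi=\sum_{i\le m}z^{t_i}\psi_{I_i}$. Lemma 13 gives $\|\phi\|_\infty\le21$. The drop after step $t_i$ is $2^{-i}$, so (8) and (10) give $\langle\chi,\phi\rangle\ge mv/8$. By Lemma 12 and (9),

$$\tau_2\ge\frac{mv}{168}\ge\frac m{672}\,\gamma_2 .$$

*MeanSE.* For $1\le h\le\sqrt n$ and $0<\varepsilon\le\frac12$, consider the *one-drop decay* that equals $1$ on $[1,h]$ and $\varepsilon$ afterwards. Test row $t$ against $z^h\psi_{[1,h]}$. Every Toeplitz factorization then satisfies

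$$\|B_t\|\,\|C\|_{1\to2}\ge\frac{\ln(h+1)}{42}\qquad(t\ge h).\tag{11}$$

On the other hand,

$$A_\chi=\varepsilon A_1+(1-\varepsilon)(A'+A''),\tag{12}$$

where $A'$ is the leading $h\times h$ block of $A_1$ and $A''$ is the all-ones rectangle below it, both padded with zeros. We have $\gamma_F(A')\le\sqrt{h/n}\,\ell(h)=O(1)$ and $\gamma_F(A'')\le1$.

Take $h=\lfloor\sqrt n\rfloor$ and $\varepsilon=1/R$. Then $\tau_F=\Omega(\ell(n))$, while $\gamma_F=O(1+\ell(n)/R)=O(\ell(n)/R)$. ∎

## E Single-participation: Rescaled columns

**Proof of Theorem 5.** *Lower bound.* Assume $R\ge16$, take the MaxSE example of Theorem 3, and let $h=t_m\le n/2$.

Given $C=T(c)W$, move a scalar from $W$ to $c$ so that $\max_{j\le h}W_{jj}=1$. Each of the first $h$ columns of $T(c)$ contains $c_0,\dots,c_{h-1}$. Hence $\|C\|_{1\to2}\ge\|(c_0,\dots,c_{h-1})\|$.

The leading $h\times h$ blocks of $B$ and $T(c)$ form a Toeplitz factorization of $A_{\chi'}$, where $\chi'_j=\chi_j/W_{jj}\ge\chi_j$. Use the test family $\phi_{t_i}=z^{t_i}\psi_{I_i}/21$ for $i\le m$, with all other members zero. Row $t_i$ vanishes beyond position $t_i$. By (8) and (10), its pairing with $\phi_{t_i}$ is at least $2^{1-i}\cdot v2^{i-3}/21=v/84$.

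Lemma 12 gives $mv/84\le\sqrt m\,\mathrm{MaxSE}(B,C)$. By (9), $\tau_2^{\rm sc}\ge\sqrt m\,\gamma_2/336$.

*Upper bound.* For a decay $\chi$, define

$$\chi'_s=2\int_0^1\Big(1-\frac{s-1}{2N(\lambda)}\Big)_+d\lambda .$$

If $\lambda<\chi_s$, then $N(\lambda)\ge s$, so $\chi'_s\ge\chi_s$. Taking $W=\mathrm{diag}(\chi_s/\chi_s')\preceq I$ shows that $\tau_2^{\rm sc}\le\tau_2(A_{\chi'})$.

Row $t$ of $A_{\chi'}$ is a mixture of triangles truncated at $t$. If $2N(\lambda)\le t$, extend the triangle by $K_{2N(\lambda)}$. Otherwise use its own polynomial, which is bounded by $u_t$. The resulting extension satisfies $|g_t|\le2P+2\mu_tu_t$, where

$$P=\int_0^1K_{2N(\lambda)}\,d\lambda,\qquad\mu_t=\big|\{\lambda\in(0,1):2N(\lambda)>t\}\big| .$$

For $\lambda<\mu_t$ we have $\lambda\ell(t)\le2\lambda\ell(N(\lambda))\le2\pi\gamma_2$. Thus $\mu_t\ell(t)\le2\pi\gamma_2$.

The function $U=\int_0^1u_{2N(\lambda)}\,d\lambda$ dominates both $P$ and $\mu_tu_t$, and $\int U\le2H(\chi)$. Choose a weight with $U\le w\le2U$. Then

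$$\int\frac{|g_t|^2}w\le8\int P+8\mu_t\int u_t\le8+16\pi\gamma_2 .$$

Lemma 11, (7) and $\gamma_2\ge1$ give $(\tau_2^{\rm sc})^2=O(H(\chi)\gamma_2)=O(\ell(R)\gamma_2^2)$. ∎

## F Single-participation: Restarts and arbitrary schedules

**Proof of Theorem 6(a).** At least half of the rates are at least $\frac12$. Lemma 10 and the bound $\gamma_2\le\ell(n)$ give $\gamma_F,\gamma_2=\Theta(\ell(n))$.

*Upper bound.* Split a row into complete cycles and one partial cycle. By (2),

$$|f_t|\le u_p(\theta)\big(u_m(p\theta)+1\big)\le2u_p(\theta)u_m(p\theta).$$

On $[\pi r/p,\pi(r+1)/p]$, for $0\le r<p$, we have $u_p\le p/\max\{1,r\}$, and $u_m(p\theta)$ has mean $\ell(m)$. Summing over $r$ and using Theorem 1 gives $\tau_F\le\tau_2\le4\ell(m)\ell(p)$.

*Lower bound.* If $\min\{m,p\}<16$, the bound $\tau_F\ge\gamma_F$ suffices. Otherwise let $h=\lfloor(p-1)/4\rfloor$. For $t>n/2$, put $i=\lceil t/p\rceil>m/2$ and

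$$\phi(z)=-z^{ip}\,\psi_{[1,h]}(z)\,\psi_{[2,i-1]}(z^p).$$

This is a polynomial of modulus at most $21^2$. Its terms near degree $(i+r)p$ lie beyond the support of row $t$. Its terms near degree $(i-r)p$ straddle a restart inside that support. Hence

$$\langle a_t,\phi\rangle=\sum_{r=2}^{i-1}\frac1r\sum_{s=1}^h\frac{\omega_{s+1}-\omega_{p-s+1}}s .$$

Every numerator is at least $(1-\beta)\cos(\pi/4)>\frac13$, so the pairing is $\Omega(\ell(m)\ell(p))$. Apply Lemma 12 to each row $t>n/2$ and average the squares. ∎

**Proof of Theorem 6(b).** *Lower bound.* The Rudin–Shapiro theorem [18] provides signs $\epsilon_1=1,\epsilon_2,\dots$ such that $\phi_t=\sum_{j\le t}\epsilon_jz^{j-1}$ satisfies $\|\phi_t\|_\infty\le5\sqrt t$ for all $t$. For $\chi_j=(3+\epsilon_j)/4$, we have $\langle a_t,\phi_t\rangle=\frac t4+\frac34\phi_t(1)$. Lemma 12 gives

$$\|B_t\|\,\|C\|_{1\to2}\ge\frac{\sqrt t}{20}-\frac34 .$$

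Together with $\tau_F\ge1$, this shows $\tau_2\ge\tau_F=\Omega(\sqrt n)$. Meanwhile $\gamma_F\le\gamma_2\le\ell(n)$.

*Upper bound.* Take $C=I$ and $h=\lceil\sqrt n\rceil$. Every column of $A_\chi$ has entries at most $\gamma_2$ and squared norm at most $n\gamma_F^2$. Use these bounds for the $h-1$ columns with the largest rates, and (4) for the others. In either metric, the squared ratio to the optimum is at most

$$h+\pi^2n/\ell(h)^2=O(n/\ell(n)^2).\qquad∎$$

## G Multi-participation: Banded factorizations

If $T(c)$ is $b$-banded, columns at distance at least $b$ have disjoint supports [3]. For a diagonal $W$ with positive non-increasing entries, it follows that

$$\mathrm{sens}_{k,b}(T(c)W)^2\le\|T(c)\|_{1\to2}^2\sum_{i=0}^{k-1}W_{1+ib,1+ib}^2.\tag{13}$$

**Lemma 14.** *Every decay has a $b$-banded Toeplitz factorization with*

$$\mathrm{MeanSE}\le\pi\big(\ell(b)+\rho\sqrt k\big).$$

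*Every convex decay has one with*

$$\mathrm{MeanSE}\le\pi\big(2+\rho\ell(n)+\rho\sqrt{2k}\big).$$

*Proof.* Given extensions, put $\Gamma=(\frac1n\sum_t|g_t|^2)^{1/2}$ and $\xi=(\frac1b\int\Gamma^2)^{1/2}$. Suppose $M$ is positive, even and non-increasing on $[0,\pi]$, and that $\Gamma\le M$ for $|\theta|>\pi/b$. Define

$$w=\xi K_b+\sum_{i\ge0:\ 2^i<b}2^{-i}M(\pi2^{-i-1})K_{2^i}.$$

For $|\theta|\le\pi/b$ we have $w\ge4\xi b/\pi^2$. For larger $|\theta|$, the term with $\pi2^{-i-1}<|\theta|\le\pi2^{-i}$ gives $w\ge4M/\pi^2$. Thus $w$ is a weight of degree less than $b$, and

$$\int\frac{\Gamma^2}w\le\frac{\pi^2}4\Big(\xi+\int M\Big).$$

Monotonicity gives $\int M\ge\sum_i2^{-i-2}M(\pi2^{-i-1})$, so $\int w\le4(\xi+\int M)$. Fejér–Riesz and Lemma 11 now yield a $b$-banded factorization with $\mathrm{MeanSE}\le\pi(\xi+\int M)$.

*Any decay.* Take $g_t=f_t$ and $M=u_b$, which is allowed by (2). Parseval's identity gives $\xi\le\rho\sqrt k$.

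*Convex decay.* Let $\delta_j=\chi_j-\chi_{j+1}$ for $j<n$, and let $\delta_n=0$. Put $\nu_j=j(\delta_j-\delta_{j+1})\ge0$. Then

$$\chi_s-\chi_n=\sum_{j<n}\nu_j\Big(1-\frac{s-1}j\Big)_+,\qquad\sum_{j<n}\nu_j\le1 .$$

Row $t$ therefore has the extension

$$g_t=\sum_{j<n}\nu_jK_j+\chi_n\sum_{s\le t}z^{s-1}-\sum_{t<s\le n}(\chi_s-\chi_n)z^{s-1}.$$

By (2), the last two terms have total modulus at most $\chi_tu_n$. We may thus take $M=\sum_j\nu_ju_j^2/j+\rho u_n$, for which $\int M\le2+\rho\ell(n)$. Parseval's identity gives $\int|g_t|^2\le2n\rho^2$, so $\xi\le\rho\sqrt{2k}$. ∎

## H Multi-participation: Lower bounds

Write $S=\mathrm{sens}_{k,b}(C)$. We use two arguments from [6, 1], both valid for all factorizations.

First, averaging over random signs shows that for every $b$-separated set $J$,

$$S^2\ge\|C_{:,J}\|_F^2.\tag{14}$$

Second, for a decay put $\sigma=\sum_{i<k}\chi_{1+ib}$, and let $x$ be the indicator of the steps $1,1+b,\dots$. Then $\|A_\chi x\|\le\|B\|_FS$. Every entry of $A_\chi x$ from position $\lceil n/2\rceil$ onwards is at least $\sigma/2$. This and monotonicity give

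$$\gamma_{\mathcal E}\ge\frac\sigma{\sqrt8},\qquad\max\Big\{1,\frac{\|\chi\|_1}b\Big\}\le\sigma\le1+\frac{\|\chi\|_1}b.\tag{15}$$

**Proof of Theorem 7.** The upper bounds follow from Lemma 14 and (13) with $W=I$.

For the lower bound, let $C=T(c)$ and $m=\lceil n/2\rceil$. Let $\bar A=\bar B\bar C$ be the factorization formed by the leading $m\times m$ blocks.

*The terms with $\sqrt k$.* At least $k/2$ of the columns $1,1+b,\dots$ contain all of $c_0,\dots,c_{m-1}$. By (14),

$$\mathcal E(B,C)\ge\sqrt{\frac k{2n}}\,\|\bar B\|_F\|\bar C\|_{1\to2}\ge\frac{\sqrt k}2\,\tau_F(\bar A).\tag{16}$$

By (3), $\gamma_F(\bar A)\ge1$. Apply (4) to $\bar A$ with $h=\lceil\sqrt m\rceil$, using $\sum_{t\le m}\chi_t^2\ge m\rho^2$. This gives

$$\pi^2\gamma_F(\bar A)^2\ge\ell(h)^2\Big(\rho^2-\frac hm\Big)=\rho^2\ell(h)^2-O(1).$$

Hence $\tau_F(\bar A)\ge\gamma_F(\bar A)=\Omega(1+\rho\ell(n))$.

*The term $\rho k$.* We show that small sensitivity forces $\bar C$ to have small operator norm. A real vector $x$ with entries in $[-1,1]$ splits into $b$ vectors supported on residue classes, so $\|Cx\|\le bS$. Apply this to the real and imaginary parts of $x_j=\bar z^{\,j}$. With $c_{<t}(z)=\sum_{s<t}c_sz^s$, we obtain

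$$\sum_{t=1}^n|c_{<t}(z)|^2\le2b^2S^2\qquad(|z|=1).$$

Let $\tilde c$ be the average of $c_{<m},\dots,c_{<n}$. There are at least $n/2$ terms, so $|\tilde c|^2\le4b^2S^2/n$ on the circle. The first $m$ coefficients of $\tilde c$ equal those of $c$. Therefore $\|\bar C\|_{\rm op}\le2bS/\sqrt n$, and

$$\|\bar A\|_F\le\|\bar B\|_F\|\bar C\|_{\rm op}\le2b\,\mathcal E(B,C).$$

Finally, $\|\bar A\|_F^2\ge\sum_{t\le m}t\rho^2\ge\rho^2n^2/8$ and $k\le2n/b$. Thus $\mathcal E(B,C)\ge\rho k/12$. ∎

**Proof of Theorem 8.** Both $\sum_t\chi_t$ and $\sum_t\chi_t^2$ are $\Theta(n/L)$. Theorem 7 therefore gives $\tau_{\mathcal E}=\Theta(\sqrt k\,Q)$. Put $\kappa=1+k/L$, so that $\sigma=\Theta(\kappa)$ by (15).

*Upper bound on $\gamma_{\mathcal E}$.* The schedule $\sqrt\chi$ is a convex decay. Lemma 14 gives $A_1D^{1/2}=BT(c)$, with $T(c)$ $b$-banded and $\mathrm{MeanSE}=O(Q)$. Then $A_\chi=B\cdot T(c)D^{1/2}$. By (13), this factorization has error $O(\sqrt\sigma\,Q)=O(\sqrt\kappa\,Q)$.

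*Lower bound on $\gamma_{\mathcal E}$.* By (15), $\gamma_{\mathcal E}=\Omega(\kappa)$. Let $h=\lceil n/L\rceil$, so that $\chi_t\ge e^{-2}$ for $t\le h$. The first $h$ steps split into $\min\{b,h\}$ sets that are $b$-separated. By (14) and Lemma 10,

$$\gamma_{\mathcal E}\ge\frac{h\,\ell(h)}{\pi e^2\sqrt{n\min\{b,h\}}}=\Omega\big(\sqrt{\kappa/L}\;\ell(h)\big).$$

We have $\ell(n)\le\ell(h)+\ln L$ and $\sqrt{\kappa/L}\,\ln L\le\kappa$. The two lower bounds therefore combine to

$$\gamma_{\mathcal E}=\Omega\big(\kappa+\sqrt{\kappa/L}\;\ell(n)\big)=\Omega(\sqrt\kappa\,Q).$$

The price is $\Theta(\sqrt{k/\kappa})=\Theta(\sqrt{\min\{k,L\}})$. ∎

**Proof of Theorem 9.** For any decay, $\rho^2k\le2\|\chi\|_1/b\le2\sigma^2$. Lemma 14, (13) and (15) give

$$\tau_{\mathcal E}\le\pi\sqrt k\,\big(\ell(b)+\sqrt2\,\sigma\big)=O\big(\sqrt k\,\ell(b)\big)\,\gamma_{\mathcal E}.$$

For the converse, take the one-drop decay with $h=\lfloor\sqrt b\rfloor$. Since $h\le\sqrt n\le n/4+1$, at least half of the rows of $\bar A$ have index at least $h$. Applying (11) to $\bar A$ and then (16) gives $\tau_{\mathcal E}=\Omega(\sqrt k\,\ell(b))$.

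In (12), the matrices $A'$ and $A''$ use only the first $h\le b$ columns, where a user participates at most once. Their multi-participation optima are therefore $O(1)$. For sufficiently small $\varepsilon$, subadditivity gives $\gamma_{\mathcal E}=O(1)$. ∎
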